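# Learning Bayesian Networks with $k$ Parents: The Approximation Threshold Is $k/\mathrm{polylog}\,k$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Score-based structure learning asks for a directed acyclic graph, with at most $k$ parents per variable, that maximizes a sum of nonnegative local scores. An approximation ratio of $k$ has been known since 2008. We show that this ratio can be improved by a polylogarithmic factor, and by no more. We give a deterministic polynomial-time algorithm with ratio $O(k/\log^{1/10}k)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, every polynomial-time algorithm has ratio $\Omega(k/\log k)$, and $\Omega(k/\log^3k)$ even when the score is the log-likelihood gain on binary data. In both settings, the best ratio is therefore $k/(\log k)^{\Theta(1)}$.

## 1 Introduction

Learning the structure of a Bayesian network is a basic task in machine learning. In the score-based approach, each variable chooses a small set of parents and earns a score that measures how well they explain it. The choices interact only through the requirement that the graph be acyclic.

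Gene regulation is a useful example. A gene may be well predicted by a group of $k$ regulators and poorly predicted by every proper subgroup. To collect this score, we must place all $k$ regulators before the gene. That can prevent each of them from using its own best explanation.

For $k=1$ the problem is solvable exactly (Chow and Liu, 1968; Edmonds, 1967), and for $k\ge2$ it is NP-hard (Chickering, 1996). Ziegler (2008) gave a $k$-approximation for nonnegative scores. To our knowledge, no polynomial-time ratio of $o(k)$ has been obtained since.

In the other direction, the problem contains maximum independent set in graphs of degree $k$. This gives hardness $\Omega(k/\log^2k)$ for arbitrary scores (Austrin et al., 2011; Bhangale and Khot, 2019). The reduction does not apply directly to likelihood scores, where any participant in a dependency may serve as the child. We answer the two resulting questions: linear dependence on $k$ is not necessary, and likelihood scores do not allow a ratio of $k^{1-c}$ for any $c>0$.

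**Other Related Work.** Kundu et al. (2024) trade approximation quality against exponential running time. Approximations have also been studied for polytrees (Harviainen et al., 2026) and for bounded treewidth (Karger and Srebro, 2001). For undirected independent sets, logarithmic improvements over greedy are well known (Ajtai et al., 1980; Bansal et al., 2015). Our setting adds two difficulties: a good solution may contain large cliques, and a variable may have many candidate parent sets.

**Our Contributions.**

- In Section 2, we express structure learning as the selection of a sequence of hyperedges and give linear inequalities that all such sequences satisfy.
- In Section 3, we round these inequalities to obtain ratio $O(k/\log^{1/10}k)$.
- In the same section, we give lower bounds for arbitrary scores and for likelihood scores. These match the algorithm up to the exponent of the logarithm, which we do not determine.

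## 2 Structure Learning as Sequence Selection

Let $V$ be a set of $n$ variables. The input lists **families** $(v,S)$, each with a head $v$, a parent set $S\subseteq V\setminus\{v\}$ of size at most $k$, and a rational score $s(v,S)\ge0$. The family $(v,\varnothing)$ is always available. We must choose one family per variable so that the resulting graph is acyclic. Let $\mathrm{OPT}$ be the largest total score. An algorithm has ratio $\alpha$ if it always earns at least $\mathrm{OPT}/\alpha$.

For maximum likelihood, $s(v,S)$ is the empirical mutual information $I(X_v;X_S)$. The total is then the **log-likelihood gain** per sample over the empty graph. Our algorithm needs these scores only up to a constant factor. Penalized scores also fit, after subtracting the score of the empty parent set and discarding negative families.

**Definition 1.** A sequence $(v_1,S_1),\dots,(v_r,S_r)$ of families is **valid** if its heads are distinct and $v_b\notin S_a$ whenever $a<b$.

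A valid sequence becomes an acyclic graph when all other variables receive no parents. Conversely, a topological order of a solution is a valid sequence. Hence $\mathrm{OPT}$ is the largest score of a valid sequence. We build such sequences one hyperedge at a time and charge each step for what it blocks, as Mitrovic et al. (2019) do for sequence functions on hypergraphs.

Let $M_v=\max_Ss(v,S)$ and $W=\sum_vM_v$, so that $\mathrm{OPT}\le W$.

**Observation 1.** *A valid sequence of score at least $W/(k+1)$ can be found in polynomial time.*

Indeed, repeatedly append the best family $(v,S)$ whose head is still available, and make $S\cup\{v\}$ unavailable. To improve on this, we use variables $x_{v,S}\ge0$ with $\sum_Sx_{v,S}\le1$, together with the following **ordering inequalities**.

**Lemma 1.** *For every $\omega\in\mathbb R_{\ge0}^V$ and $\theta>0$, the indicator vector of a valid sequence satisfies*
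$$\sum_{(v,S):\ \omega(V\setminus S)\le\theta}\omega_v\,x_{v,S}\le\theta.\tag{1}$$

*Proof.* Let $(v,S)$ be the first family of the sequence that appears in the sum. Its head and all later heads lie in $V\setminus S$. ∎

For example, suppose that each of $k+1$ genes needs all the others as parents. Taking $\omega$ to be their indicator and $\theta=1$ shows that only one can be explained. These inequalities are weighted relatives of the cluster inequalities of Jaakkola et al. (2010) and Cussens (2011).

## 3 The Reweighted Greedy Algorithm and Theoretical Results

We may assume that $k\le n$ and, by Observation 1, that $k$ exceeds a large absolute constant. Set
$$\Lambda=\lceil4\ln k\rceil,\qquad\gamma=\lfloor\Lambda^{0.11}\rfloor.$$

The main routine ignores scores. It receives a vector $x$ and a set $U_0\subseteq V$ on which $y_v=\sum_Sx_{v,S}\ge\gamma^{-2}$. For $u,v\in U_0$, define
$$p_v(S)=\frac{x_{v,S}}{y_v},\qquad B(v,u)=\Pr_{S\sim p_v}[u\in S],\qquad A(u,v)=\min\{1,\ \gamma B(u,v)+\gamma B(v,u)\}.$$
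The routine keeps weights $\mu_v\ge0$ on the variables that are still available as heads. It measures their remaining value by
$$F(\mu)=\sum_v\mu_v(1-\ln\mu_v)-\frac12\sum_{u,v}A(u,v)\mu_u\mu_v-k^{-2}|\mathrm{supp}\,\mu|.$$
The first two terms form a standard mean-field free energy. Tracking entropy and energy together is also familiar from graph coloring (Johansson, 1996).

Appending $(v,S)$ sets the weights on $S\cup\{v\}$ to zero. We offset this loss by moving weight to other variables. Informally, a family is *cheap* if this can be done while lowering $F$ by only $O(\Lambda^2/\gamma^2)$. Appendix B gives the exact definitions.

> **Algorithm 1: Reweighted Greedy**
>
> 1. Start with the empty sequence and $\mu_v=\Lambda/(16\gamma k)$ for $v\in U_0$.
> 2. While $\mu\ne0$, perform the first applicable step:
>    - If $\mu$ is not stable, improve it by Lemma 2.
>    - If a family is cheap, append it and update $\mu$.
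>    - If a transfer move is available (Lemma 6), apply it.
>    - Otherwise, return an inequality (1) that $x$ violates (Lemma 8).
> 3. Return the sequence.

**Proposition 1.** *Algorithm 1 runs in polynomial time. It returns either a violated ordering inequality or a valid sequence of $\Omega(\gamma|U_0|/k)$ families from the support of $x$, with heads in $U_0$.*

Suppose that no family is cheap. Convex duality shows that typical parent sets then contain regions with short descriptions, so many heads share a region. If the region is not nearly a clique of $A$, moving its weight to those heads increases $F$. Otherwise, many members of one near-clique ask to come last in it, which violates (1).

Grouping families by score and applying the ellipsoid method gives our main result.

**Theorem 1.** *Structure learning with nonnegative scores and at most $k$ parents has a deterministic $O(k/\log^{1/10}k)$-approximation. Its running time is polynomial in the length of the score lists, with an exponent independent of $k$.*

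**Tightness of Theoretical Results.** No algorithm can save more than one logarithm on arbitrary scores.

**Theorem 2.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for every sufficiently large fixed $k$, no polynomial-time algorithm has ratio below $k/(100\ln k)$. This holds with scores in $\{0,1\}$ and one positive family per variable.*

Scores computed from data are nearly as hard.

**Theorem 3.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for every sufficiently large fixed $k$, every polynomial-time algorithm for maximizing the log-likelihood gain of a binary data set with at most $k$ parents has ratio $\Omega(k/\log^3k)$.*

Theorem 1 is proved in Appendix B, and Theorems 2 and 3 in Appendices C and D.

**The Remaining Gap.** The exponent for arbitrary scores lies between $1/10$ and $1$. Reaching $1$ with our relaxation would have a combinatorial consequence. Take a digraph without 2-cycles, and let $S_v$ be the in-neighborhood of $v$. Every nonempty set $D$ contains a vertex $v$ with $\omega(D\setminus S_v)\ge\omega(D)/2$, so $x_{v,S_v}=1/2$ satisfies (1). An integrality gap of $O(k/\log k)$ would therefore give acyclic sets of size $\Omega(n\log k/k)$ in all such digraphs of in-degree at most $k$. Up to the constant, this is a conjecture of Aharoni et al. (2008).

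## 4 Conclusion

Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the best polynomial-time ratio for learning Bayesian networks with $k$ parents is $k/(\log k)^{\Theta(1)}$, both for arbitrary nonnegative scores and for likelihood gain. The algorithmic improvement is asymptotic and has large constants. The exact exponent of the logarithm remains open in both settings.

## A Table of Notations

This table applies to Appendix B. Appendices C and D have their own notation.

| Symbol | Meaning |
|---|---|
| $\Gamma,\ \sigma$ | $\gamma^2,\ \Lambda/\Gamma$ |
| $\varepsilon,\ \theta,\ h$ | $10^{-4}/\Gamma,\ 3/\varepsilon,\ \lceil\gamma^5\ln^6\Lambda\rceil$ |
| $U$ | the support of $\mu$ |
| $\int f,\ \langle f,g\rangle$ | $\sum_{v\in U}\mu_vf(v),\ \int fg$ |
| $\Vert f\Vert,\ \Vert f\Vert_1$ | the norms of $L^2(\mu)$ and $L^1(\mu)$ |
| $(Af)(v)$ | $\sum_{u\in U}A(v,u)\mu_uf(u)$ |
| $d,\ r$ | $d=A\mathbf 1$ and $r(v)=\ln\mu_v+d(v)$ |
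| $\langle f,g\rangle_H$ | $\langle f,Ag\rangle+5\langle f,g\rangle$ |
| $\nu(v,S)$ | the weight $\mu_vp_v(S)$ of a family |
| $\mu^u(Z)$ | $(A\mathbf 1_Z)(u)$, a measure dominated by $\mu$ |

A *density* is a nonnegative function with integral $1$. All comparisons between parameters follow, for large $k$, from $\gamma^9\ln^6\Lambda=o(\Lambda)$.

## B Proof of Theorem 1

### B.1 Stable weights

For $\delta:U\to[-1,\infty)$, expanding $F$ gives
$$F(\mu(1+\delta))-F(\mu)\ge-\langle r,\delta\rangle-\int\varphi(\delta)-\tfrac12\langle\delta,A\delta\rangle,\tag{2}$$
where $\varphi(t)=(1+t)\ln(1+t)-t$. We use $\varphi(t)\le t^2$ for $t\ge-1$, and $\varphi(t)\le t\ln(1+t)$ for $t\ge0$.

**Definition 2.** The weights are **stable** if $\mu_v\ge k^{-3}$ and $|r(v)|\le1$ on $U$, and $\langle f,Af\rangle\ge-4\|f\|^2$ for all $f$.

**Lemma 2.** *In polynomial time we can either certify stability or increase $F$ by $\Omega(k^{-3})$ without enlarging $U$.*

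*Proof.* If $0<\mu_v<k^{-3}$, setting $\mu_v$ to zero gains at least $k^{-2}-k^{-3}(1+3\ln k)$. Assume there is no such $v$.

If $|r(v)|\ge1/2$, one of $\delta=\pm\frac14\mathbf 1_{\{v\}}$ gains at least $\mu_v/16$ by (2), since $A(v,v)=0$. The gap between $1/2$ and $1$ lets us make this test with finite precision.

Finally, Gaussian elimination finds an $f$ with $\langle f,Af\rangle<-4\|f\|^2$ if one exists. Scale it so that $\|f\|_\infty=1$. One of $\delta=\pm f$ then gains at least $\|f\|^2\ge k^{-3}$. ∎

Until Section B.5, fix stable weights $\mu\ne0$. Then $d\le\Lambda$ and $\mu_v\le e$. Moreover, $\langle\cdot,\cdot\rangle_H$ is an inner product with $\|f\|\le\|f\|_H$. We consider only families with $\nu>0$.

### B.2 Cheap families and their obstructions

For a family $i=(v,S)$, put $K=(S\cup\{v\})\cap U$. Call $i$ **light** if $\mu(K)\le5\Lambda$. Since $B\le A$, we have $\mathbb E_{S\sim p_v}\mu(S\cap U)\le\Lambda$. Thus a random family of $v$ is light with probability at least $3/4$.

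For a light family, define
$$E_i=\min\Big\{\|q-\mathbf 1_K\|_H^2:\ q\ge0,\ q=0\text{ on }K,\ \int q\le\mu(K)\Big\}.$$
This convex quadratic program can be solved exactly in polynomial time (Kozlov et al., 1980). Let $\delta=q-\mathbf 1_K$ at the optimum.

A light family is **cheap** if $E_i\le10^4\sigma\Lambda$. When we append it, we replace $\mu$ by $\mu(1+\delta)$, which vanishes on $K$. By (2), this lowers $F$ by at most
$$10\Lambda+E_i/2=O(\Lambda^2/\gamma^2).\tag{3}$$

Until Section B.5, assume that no family is cheap.

**Lemma 3.** *For each light family $i=(v,S)$ we can compute a function $g_i=A\zeta_i-c_i$, with a constant $c_i\in[0,\Gamma]$, such that:*

1. *$\|\zeta_i\|_1$, $\|\zeta_i\|_\infty$ and $\|\zeta_i\|_H^2$ are at most $\Gamma$;*
2. *$\mu(\{g_i\ge1\}\setminus S)\le\Gamma$;*
3. *the set $X_i=K\cap\{g_i\ge3\}$ satisfies $\|\mathbf 1_{X_i}\|_H\ge50\Lambda/\gamma$.*

*Proof.* Put $f=-A\delta$, so that $f\le A\mathbf 1_K\le\Lambda$. The Karush–Kuhn–Tucker conditions give $\lambda\ge0$ with
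$$5q=(f-\lambda)_+\ \text{ outside }K,\qquad\lambda\int q=\lambda\,\mu(K).$$
Hence $\lambda\le\Lambda$, $\|\delta\|_\infty\le\Lambda$ and $\|\delta\|_1\le10\Lambda$. Also,
$$E_i=\langle\delta,5\delta-f\rangle=\int_K(f+5)-\lambda\int q=\int_K(f-\lambda+5).\tag{4}$$

Let $\sigma_i=E_i/(100\Lambda)\ge100\sigma$, $\zeta_i=-\delta/\sigma_i$ and $c_i=\lambda/\sigma_i$. Then $g_i=(f-\lambda)/\sigma_i$. Part 1 follows from the bounds above and $\|\zeta_i\|_H^2=100\Lambda/\sigma_i$.

Outside $K$, $g_i\ge1$ implies $q\ge\sigma_i/5$. This holds on mass at most $25\Lambda/\sigma_i\le\Gamma/4$. Adding $\mu_v\le e$ gives part 2.

The set $K\setminus X_i$ contributes at most $5\Lambda(3\sigma_i+5)\le E_i/2$ to (4). Therefore
$$E_i/2\le\int_{X_i}(f+5)=-\langle\mathbf 1_{X_i},\delta\rangle_H\le\|\mathbf 1_{X_i}\|_H\sqrt{E_i},$$
which gives part 3. ∎

For families that are not light, set $\zeta_i=0$, $c_i=0$, $g_i=0$ and $X_i=\varnothing$. Parts 1 and 2 still hold. For $i=(v,S)$, define
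$$Y_v=\Big\{z\in U:\Pr_{S'\sim p_v}[g_{(v,S')}(z)\ge3]\ge4/\gamma\Big\},\qquad Z_i=X_i\cap Y_v.$$
Call $u\in U$ an **anchor** of $i$ if $\mu^u(Z_i)\ge\sigma$.

**Lemma 4.** *Some $u$ is an anchor of a set $\mathcal I$ of families with $\nu(\mathcal I)\ge\sigma/2$.*

*Proof.* Fix $v$ and draw $S\sim p_v$. Then
$$\mathbb E\,\mu(X_i\setminus Y_v)\le\mu_v+\int\min\{B(v,\cdot),4/\gamma\}\le e+4d(v)/\gamma\le5\Lambda/\gamma.$$
So with probability at least $1/2$, the family is light and $\mu(X_i\setminus Y_v)\le20\Lambda/\gamma$.

Every set $Z$ satisfies $\|\mathbf 1_Z\|_H^2\le\mu(Z)^2+5\mu(Z)$. On the event above, the triangle inequality thus gives $\|\mathbf 1_{Z_i}\|_H\ge29\Lambda/\gamma$. In particular, $\int_{Z_i}A\mathbf 1_{Z_i}\ge6\sigma\Lambda$. Non-anchors contribute at most $5\sigma\Lambda$ to this integral, and the integrand is at most $\Lambda$. Hence the anchors of $i$ have mass at least $\sigma$.

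Summing over families gives $\sum_u\mu_u\,\nu(\{i:u\text{ is an anchor of }i\})\ge\sigma\mu(U)/2$, and the lemma follows. ∎

Fix such a $u$ and $\mathcal I$. Note that $\mu^u(U)\le\Lambda$.

### B.3 Obstructions are near-cliques

We first show that many heads share their obstructions. The proof uses Maurey's sampling method (Pisier, 1981), and is needed only for the analysis.

**Lemma 5.** *Every $P\subseteq U$ with $\mu(P)\ge1$ has a subset $T$ with $\mu(T)\ge2^{-h}$ such that*
$$\mu^u(\{z\in Y_v:A(v',z)<1\})\le4\gamma^3\qquad\text{for all }v,v'\in T.$$

*Proof.* Let $a=A(u,\cdot)$ and $R=\{Aa\ge1/\Gamma\}$. Since $\int Aa=\int ad\le\Lambda^2$, we have $\mu(R)\le\Gamma\Lambda^2$. For every family,
$$\int a\,\big|A(\zeta_i\mathbf 1_{U\setminus R})\big|\le\int_{U\setminus R}|\zeta_i|\,Aa\le1.$$
So truncating $\zeta_i$ to $R$ changes $g_i$ by more than $1/4$ only on a set of $\mu^u$-mass at most $4$.

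*Sketching a family.* Make $t=\lceil\Gamma^2\ln^2\Lambda\rceil$ independent draws. A draw equals $(w,\operatorname{sign}\zeta_i(w))$ with probability $\mu_w|\zeta_i(w)|/\Gamma$ for each $w\in R$, and is blank otherwise. Also record $c_i$ rounded down to a multiple $\hat c$ of $1/4$. Define
$$\hat g(z)=\frac\Gamma t\sum_{\text{draws }(w,b)}b\,A(z,w)-\hat c.$$
Suppose the truncation error at $z$ is at most $1/4$. By Hoeffding's inequality, $|\hat g(z)-g_i(z)|\le3/4$ except with probability $2e^{-t/(32\Gamma^2)}$.

*Sketching a head.* Draw $L=\lceil\gamma\ln^2\Lambda\rceil$ families from $p_v$ and sketch each, all independently. Let $\hat Y$ be the set of points at which at least $3L/\gamma$ of the estimates are at least $2$.

Call $z$ exceptional for $v$ if either of the following holds for $S\sim p_v$:

- the truncation error at $z$ exceeds $1/4$ with probability more than $1/(4\gamma)$;
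- $\Pr[g_{(v,S)}(z)\ge1,\ z\notin S]>1/\gamma$.

By Markov's inequality and Lemma 3, exceptional points have $\mu^u$-mass at most $16\gamma+\gamma^3$.

Let $z$ be unexceptional. If $z\in Y_v$, each estimate is at least $2$ with probability at least $3.5/\gamma$. If $A(v,z)<1$, then $B(v,z)<1/\gamma$, and this probability is at most $2.5/\gamma$. By a Chernoff bound, $z\in\hat Y$ in the first case and $z\notin\hat Y$ in the second, except with probability $e^{-\Omega(\ln^2\Lambda)}$. So with probability at least $1/2$ the sketch is *accurate for $v$*, meaning that
$$\mu^u(Y_v\setminus\hat Y)\le2\gamma^3\quad\text{and}\quad\mu^u(\{z\in\hat Y:A(v,z)<1\})\le2\gamma^3.$$

*Counting.* Give weight $\mu_w$ to each draw $(w,\pm1)$, and weight $1$ to a blank and to each value of $\hat c$. Give a sketch of a head the product of these weights. Because $\|\zeta_i\|_\infty\le\Gamma$, the probability of a sketch is at most its weight, for every $v$. The total weight is at most
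$$\big((2\Gamma\Lambda^2+1)^t(4\Gamma+1)\big)^L\le2^{h-1}.$$
For each $v\in P$, the accurate sketches have weight at least $1/2$. Hence one sketch is accurate for all members of a set $T\subseteq P$ of mass at least $2^{-h}$. Combine the first accuracy condition for $v$ with the second for $v'$. ∎

For $i\in\mathcal I$, let $\pi_i=A(u,\cdot)\mathbf 1_{Z_i}/\mu^u(Z_i)$. This is a density bounded by $1/\sigma$. For a density $\pi$, let
$$C_\beta(\pi)=\{A\pi\ge1-\beta\}.$$
Call $i\in\mathcal I$ **dense** if $\langle\pi_i,A\pi_i\rangle>1-4\varepsilon$.

A **transfer move** is available if some $i\in\mathcal I$ is not dense and $C=C_\varepsilon(\pi_i)$ has mass at least $2^{-h}$. It replaces $\mu$ by $\mu(1+\delta)$, where $\delta=\sigma(\mathbf 1_C/\mu(C)-\pi_i)\ge-1$. This is a version of the weight shifting of Motzkin and Straus (1965).

**Lemma 6.** *A transfer move increases $F$ by at least $1$. If none is available, the families of $\mathcal I$ that are not dense have $\nu$-mass less than $1$.*

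*Proof.* For a transfer move, $\|\delta\|_1\le2\sigma$ and $\int\varphi(\delta)\le\sigma+\sigma\ln(1+\sigma2^h)=O(\sigma h)$. Since $A\le1$,
$$\langle\delta,A\delta\rangle\le\sigma^2\big(1+(1-4\varepsilon)-2(1-\varepsilon)\big)=-2\varepsilon\sigma^2.$$
By (2), the gain is at least $\varepsilon\sigma^2-O(\sigma h)\ge1$, because $h=o(\varepsilon\sigma)$.

Now let $P$ be the set of heads of the families of $\mathcal I$ that are not dense. Suppose that $\mu(P)\ge1$, and take $T$ from Lemma 5. Let $i$ be such a family with its head $v$ in $T$. Since $Z_i\subseteq Y_v$, every $v'\in T$ has
$$(A\pi_i)(v')\ge1-4\gamma^3/\sigma\ge1-\varepsilon.$$
Thus $T\subseteq C_\varepsilon(\pi_i)$, and a transfer move is available. ∎

### B.4 Near-cliques violate an ordering inequality

For a nonempty set $O\subseteq U$, write $\pi_O=\mathbf 1_O/\mu(O)$. For a dense family $j$, define
$$D_j=C_{8\varepsilon}(\pi_j),\qquad O_j=Z_j\cap D_j,\qquad D_j^+=D_j\cup C_{8\varepsilon}(\pi_{D_j}).$$
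Markov's inequality gives $\int_{D_j}\pi_j\ge1/2$. Hence $\mu(D_j)\ge\mu^u(O_j)\ge\sigma/2$.

**Lemma 7.** *Let $j$ be dense and let $i=(v,S)$ be any family. If $\mu(D_j\cap\{g_i\ge3\})\ge1/\varepsilon$, then $\mu(D_j^+\setminus S)\le\theta$.*

*Proof.* Let $\pi$ be a density bounded by $\varepsilon$, and let $O\subseteq C_{8\varepsilon}(\pi)$ have mass at least $1/\varepsilon$. Then
$$\|\pi_O-\pi\|_H^2\le2-2(1-8\varepsilon)+5(\varepsilon+\varepsilon)=26\varepsilon.$$
This applies to both $\pi=\pi_j$ and $\pi=\pi_{D_j}$.

Put $O=D_j\cap\{g_i\ge3\}$. Suppose that $\{g_i<1\}$ meets $D_j$ or $C_{8\varepsilon}(\pi_{D_j})$ in a set $O'$ of mass at least $1/\varepsilon$. By the triangle inequality, $f=\pi_O-\pi_{O'}$ has $\|f\|_H\le3\sqrt{26\varepsilon}$. Since $\int f=0$,
$$2\le\langle g_i,f\rangle=\langle\zeta_i,f\rangle_H-5\langle\zeta_i,f\rangle\le6\|\zeta_i\|_H\|f\|_H\le18\sqrt{26\varepsilon\Gamma}<1.$$
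This is a contradiction, so $\mu(D_j^+\cap\{g_i<1\})\le2/\varepsilon$. Part 2 of Lemma 3 now gives $\mu(D_j^+\setminus S)\le2/\varepsilon+\Gamma\le\theta$. ∎

**Lemma 8.** *If no transfer move is available, then for some dense $j$, the vector $x$ violates (1) with $\omega=\mu\mathbf 1_{D_j^+}$ and $\theta=3/\varepsilon$.*

*Proof.* Let $\kappa=\sigma/(10\Gamma)$. Choose a maximal collection $J$ of dense families whose sets $O_j$ pairwise intersect in $\mu^u$-mass less than $\kappa$. Any $4\Gamma$ of these sets would have a union of $\mu^u$-mass at least $2\Gamma\sigma-8\Gamma^2\kappa>\Lambda$. Hence $|J|<4\Gamma$.

Let $i=(v,S)$ be dense. By maximality, some $j\in J$ has $\mu(O)\ge\kappa\ge1/\varepsilon$, where $O=O_i\cap O_j$. We have $O\subseteq D_j$ and $g_i\ge3$ on $O$. Lemma 7 therefore gives $\mu(D_j^+\setminus S)\le\theta$.

We claim also that $v\in D_j^+$. Draw $S'\sim p_v$. Since $O\subseteq Y_v$, the set $O\cap\{g_{(v,S')}\ge3\}$ has expected mass at least $4\mu(O)/\gamma$. Its mass is thus at least $1/\varepsilon$ with probability at least
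$$4/\gamma-1/(\varepsilon\kappa)\ge2/\gamma.$$
On this event, Lemma 7 gives $\mu(D_j\setminus S')\le\theta$. Conditioned on the event, all points $z\in D_j$ outside a set of mass $2\theta$ lie in $S'$ with probability at least $1/2$. These points have $B(v,z)\ge1/\gamma$, so $A(v,z)=1$. Hence
$$(A\pi_{D_j})(v)\ge1-4\theta/\sigma\ge1-8\varepsilon,$$
which proves the claim.

Thus every dense $i$ contributes $\mu_vx_{v,S}\ge\nu(i)/\gamma^2$ to the inequality of some $j\in J$. If all these inequalities held, Lemma 6 would give
$$\nu(\mathcal I)\le1+4\Gamma\gamma^2\theta=O(\gamma^6)<\sigma/2.$$
This contradicts Lemma 4. ∎

### B.5 Completing the proof

*Proof of Proposition 1.* By Lemmas 2, 6 and 8, some step is always applicable. The support of $\mu$ never grows, and appending $(v,S)$ removes $S\cup\{v\}$ from it. So the sequence is valid.

Let $\mu_0=\Lambda/(16\gamma k)$. We have $\sum_{u,v}A(u,v)\le2\gamma k|U_0|$ and $\ln(1/\mu_0)\ge\Lambda/9$. The initial potential is therefore at least
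$$|U_0|\big(\mu_0\Lambda/9-\mu_0\Lambda/16-k^{-2}\big)=\Omega\!\left(\frac{\Lambda^2|U_0|}{\gamma k}\right).$$
The final potential is $0$, and only appending a family can lower it. By (3), we append $\Omega(\gamma|U_0|/k)$ families.

We always have $F\le n$, there are at most $n$ appends, and every other step gains $\Omega(k^{-3})$. So there are polynomially many steps. All weights remain $O(\Lambda)$. To control bit lengths, round them down to multiples of $(nk)^{-10}$ initially and after each step. Each rounding lowers $F$ by $o(k^{-3})$, which does not affect the argument. ∎

*Proof of Theorem 1.* Let $x\ge0$ satisfy $\sum_Sx_{v,S}\le1$, and put $z=\sum s(v,S)x_{v,S}$. We first show how to find either a violated inequality (1) or a sequence of score $\Omega(\gamma z/(k\log\gamma))$. If $z\le W/\gamma$, Observation 1 suffices, so assume otherwise.

Discard the families of score zero and those with $s(v,S)<M_v/(2\gamma)$. This loses at most $z/2$. Give each remaining family the level $\lfloor\log_2s(v,S)\rfloor$. Let $b=\lceil\log_2\gamma\rceil+2$, and keep only the residue class of levels modulo $b$ that contributes most to $z$.

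The remaining families of a variable $v$ now share one level $\ell$. Put $w_v=2^\ell$, and let $y_v$ be their total $x$-value. Then $\sum_vw_vy_v\ge z/(4b)$. Variables with $y_v<\gamma^{-2}$ contribute at most $W/\gamma^2\le z/(8b)$ to this sum. The set $V'$ of the other variables therefore has $w(V')\ge z/(8b)$.

Process the levels from highest to lowest. At each level, run Algorithm 1 on the retained part of $x$. Take $U_0$ to be the variables of $V'$ at that level that lie in no parent set chosen so far. An inequality violated by part of $x$ is also violated by $x$. If none is found, the concatenated sequence is valid.

Let $G$ be the total $w$-weight of its heads, which is at most its score. A chosen head $v$ blocks at most $k$ variables of lower levels, each of weight at most $w_v/\gamma$. Proposition 1 gives, for an absolute constant $c>0$,
$$G\ge\frac{c\gamma}k\Big(w(V')-\frac{kG}\gamma\Big),\qquad\text{so}\qquad G=\Omega\Big(\frac{\gamma z}{kb}\Big).$$

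We finish with the round-or-cut method of Carr et al. (2000). For a target $z_0$, run the ellipsoid method (Grötschel et al., 1988) on the constraints $x\ge0$, $\sum_Sx_{v,S}\le1$ and $\sum s(v,S)x_{v,S}\ge z_0$. Use the procedure above to supply further cuts. Their encoding lengths are polynomial independently of $x$, because the weights lie on a fixed grid.

If $z_0\le\mathrm{OPT}$, Lemma 1 shows that no cut removes an optimal solution. The procedure must then return a sequence within polynomially many calls. Try $z_0=W,W/2,\dots$ down to the first value below $W/(k+1)$, and keep the best sequence. The ratio is $O(k\log\gamma/\gamma)=O(k/\log^{1/10}k)$. ∎

## C Proof of Theorem 2

We combine a multi-scale ordering gadget, in the style of Guruswami et al. (2008), with random sparsification as in Austrin et al. (2011). Svensson (2013) proves related hardness for acyclic sets without a degree bound. We use two published results.

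**Fact 1** (Bhangale and Khot, 2019). For every $\delta>0$ there is an $L$ for which the following is NP-hard. The input is a left-regular bipartite graph on $\mathcal A\cup\mathcal B$, with a permutation $\pi_{ab}$ of $[L]$ on each edge. A labeling $\ell$ satisfies the edge if $\pi_{ab}(\ell(a))=\ell(b)$. We must distinguish two cases:

- YES: some labeling satisfies all edges at a set $\mathcal A'\subseteq\mathcal A$ of size at least $(1/2-\delta)|\mathcal A|$.
- NO: every labeling satisfies at most a $\delta$ fraction of the edges.

**Fact 2** (Mossel et al., 2010, combined with Gaussian hypercontractivity). For every finite uniform space $\Omega$ and $\eta,\xi\in(0,1)$, there are $d$ and $\tau>0$ with the following property. If all degree-$d$ influences of $f:\Omega^L\to[0,1]$ are at most $\tau$, then
$$\mathrm{Stab}_{1-\eta}(f)\le(\mathbb Ef)^{2/(2-\eta)}+\xi.$$

**The gadget.** Let $q=100k$ and $\eta=1/q$. Choose $t$, then $\xi$, then $Q$, so that
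$$t\big((2/t)^{2/(2-\eta)}+\xi\big)\le\frac1{3k^2},\qquad\frac{t^2}{\eta Q}\le\frac1{3k^2}.$$
Order $\Omega=\{0,\dots,q-1\}^Q$ lexicographically, and define a Markov operator $T$ on it. With probability $\eta$, it resamples the whole string. Otherwise, it picks a uniform $r\in[Q]$, subtracts $1$ modulo $q$ from digit $r$, and resamples all later digits. It preserves the uniform distribution. On a uniform input, its output is strictly smaller except with probability at most $1/(50k)$.

Let $T_0$ be the same operator with digit $r$ also resampled. It is self-adjoint and positive semidefinite.

Let $P_r$ be conditional expectation on the first $r$ digits. The two steps with index $r$ differ by a cyclic shift composed with $P_r-P_{r-1}$. These differences act on mutually orthogonal subspaces, so $\|T-T_0\|\le1/Q$. Both operators have norm at most $1-\eta$ on mean-zero functions. Decomposing by degree gives
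$$\|T^{\otimes L}-T_0^{\otimes L}\|\le\max_j\frac{j(1-\eta)^{j-1}}Q\le\frac1{\eta Q}.\tag{5}$$

**The instance.** Take $d,\tau$ from Fact 2, and apply Fact 1 with $\delta$ sufficiently small. The *nodes* are the $n_0$ elements of $\mathcal A\times\Omega^L$. The variables are $N$ copies of each node, so $n=Nn_0$. Here $N$ is a sufficiently large multiple of $k^2$, polynomial in $n_0$.

To draw a *random arc*, choose $b\in\mathcal B$ with probability proportional to its degree, and two independent edges $ab$ and $a'b$. Choose a uniform $z\in\Omega^L$, and obtain $z'$ by applying $T$ independently to each coordinate. The child is a uniform copy of $(a,z\circ\pi_{ab})$. The parent is a uniform copy of $(a',z'\circ\pi_{a'b})$. The child is uniform over all variables.

Each variable independently draws $k$ parents from this distribution, conditioned on being the child. The resulting set, excluding the variable itself, is its only family of score $1$.

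**Completeness.** Put the variables outside $\mathcal A'$ first. Order the copies of the other nodes $(a,w)$ by $w_{\ell(a)}$. The expected number of variables in $\mathcal A'$ with a drawn parent that is not earlier is at most $n/50$. So with probability at least $4/5$, we have $\mathrm{OPT}\ge n/3-n/10\ge n/5$.

**Soundness.** For an ordered set $I$ of variables, call an arc *backward* if both ends lie in $I$ and the parent comes after the child.

**Lemma 9.** *In the NO case, for every ordered set $I$ of size $\rho n$, a random arc is backward with probability at least $\rho^2/2-k^{-2}$.*

*Proof.* Condition on $b$, and let $\rho_b$ be the probability that the child lies in $I$. Split $I$ into at most $t$ consecutive intervals, each of probability at most $2/t$. Let $f_j(z)$ be the probability, given $b$ and $z$, that the child lies in interval $j$. By (5), the backward probability given $b$ is at least
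$$\sum_{j<j'}\langle f_j,T_0^{\otimes L}f_{j'}\rangle-\frac{t^2}{\eta Q}\ \ge\ \frac{\rho_b^2}2-\frac12\sum_j\mathrm{Stab}_{1-\eta}(f_j)-\frac1{3k^2}.$$
Here we used $(\mathbb Ef)^2\le\langle f,T_0^{\otimes L}f\rangle\le\mathrm{Stab}_{1-\eta}(f)$.

Call $b$ *influential* if some $f_j$ has a degree-$d$ influence above $\tau$. We have $\mathbb E\rho_b^2\ge\rho^2$. By Fact 2, it therefore suffices to show that $b$ is influential with probability at most $1/(3k^2)$.

For $a\in\mathcal A$ and a set $J$ of variables, let $f_{a,J}(w)$ be the fraction of copies of $(a,w)$ in $J$. Cut the variables of $a$ that lie in $I$ into $O(1/\tau)$ consecutive pieces, each at most a $\tau/16$ fraction of all variables of $a$. List every coordinate that has degree-$d$ influence at least $\tau/8$ in $f_{a,J'}$ for some union $J'$ of consecutive pieces. The list has length $O(d/\tau^3)$.

Every interval $J$ has such a union $J'$ with $\|f_{a,J}-f_{a,J'}\|^2\le\tau/8$. The square root of an influence is a seminorm bounded by the $L^2$ norm. So every coordinate with influence at least $\tau/2$ in $f_{a,J}$ is listed.

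Label each influential $b$ by an influential coordinate. By convexity of influences, at least a $\tau/2$ fraction of its edges lead to a list containing the matching label. Label each $a$ at random from its list. The NO condition then gives $\Pr[b\text{ is influential}]=O(\delta d/\tau^4)$, which is small enough by the choice of $\delta$. ∎

Now let $|I|=\lceil20n\ln k/k\rceil=\rho n$. For each node, split its copies in $I$ into at most $k^2$ consecutive groups of size at most $N/k^2$. A *description* records $I$, the groups, and the relative order of the first and last elements of all groups. For large $N$, the number of descriptions is at most
$$(ek^2/\rho)^{\rho n}(2k^2n_0)^{2k^2n_0}\le(ek^3)^{\rho n}.$$

A description certifies that an arc is backward if the parent's group begins after the child's group ends. For any two nodes, at most $2k^2$ pairs of groups have overlapping spans. Given the two nodes, each pair has probability at most $k^{-4}$. By Lemma 9, a random arc is certified with probability at least $\rho^2/2-3k^{-2}\ge\rho^2/4$.

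Thus none of the $kn$ drawn arcs is certified with probability at most $e^{-kn\rho^2/4}\le k^{-5\rho n}$. The heads of a valid sequence of positive families have no backward drawn arc. A union bound over descriptions gives $\mathrm{OPT}\le20n\ln k/k$ with probability $1-o(1)$. The gap between the two cases is $k/(100\ln k)$. ∎

## D Proof of Theorem 3

We use the conflict graph of Feige et al. (1996), the degree reduction of Trevisan (2001), and the biased parities of Srebro (2001). The additional point is that letting a different variable of a parity be the child helps at most once per literal.

**Fact 3** (Chan, 2016). For every large fixed $q$, consider Boolean constraint systems in which each constraint has $q$ distinct variables and at most $2q$ satisfying assignments. It is NP-hard to distinguish systems of value at least $0.99$ from those of value at most $3q/2^q$.

Let $q$ be the largest integer with $5q^22^q\le k$. Take such a system with $m\ge k$ constraints.

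**Sparsification.** Replace each variable by as many copies as it has occurrences, giving $qm$ copies in total. Sample $2^qm$ constraints independently. Each is obtained by choosing a uniform constraint and a uniform copy of each of its variables. A given copy appears in a sample with probability $1/m$. Delete a sample if one of its copies appears in more than $2^{q+1}$ other samples. This happens with probability at most $qe^{-2^q/3}\le0.01$.

In the YES case, with probability at least $0.9$, some assignment satisfies $2^qm/2$ surviving constraints. In the NO case, a fixed assignment to the copies satisfies each sample with probability at most $3q/2^q$. A Chernoff bound and a union bound show that no assignment satisfies more than $6qm$ samples, except with probability $(2/e)^{qm}$.

**The hypergraph.** An *item* is a surviving constraint together with one of its satisfying assignments. Two items conflict if they give opposite values to some copy. An item has at most $2q^2(2^{q+1}+1)\le k$ conflicts.

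The variables of the network are the items and $k$ shared dummies. For each item $i$, let $e_i$ consist of $i$, all items that conflict with it, and enough dummies to make $|e_i|=k+1$. Let $E$ be the set of distinct hyperedges $e_i$.

**The data.** Take a $(2k+2)$-wise uniform multiset of sign vectors, which has polynomial size for fixed $k$ (Alon et al., 1986). Write $\chi_e(z)=\prod_{v\in e}z_v$. Include each vector $z$ exactly $|E|+\sum_{e\in E}\chi_e(z)$ times.

For every nonempty set $R$ of at most $k+1$ variables, the empirical mean of $\chi_R$ is $1/|E|$ if $R\in E$, and $0$ otherwise. Therefore $I(X_v;X_S)$ equals a common positive value if $S\cup\{v\}\in E$, and equals $0$ otherwise. The gain of a network is thus proportional to its number of families that form hyperedges.

**The gap.** In the YES case, there are at least $2^qm/2$ pairwise consistent items. Give each such item $i$ the parents $e_i\setminus\{i\}$, and give all other variables no parents. This graph is acyclic.

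In the NO case, list the positive families of any network in topological order, and associate each with an item $i$ that generates its hyperedge. Each head lies outside all earlier listed hyperedges. There are three kinds of head.

1. The head is a dummy. This happens at most $k$ times.
2. The head conflicts with $i$. It then uses a literal that $i$ contradicts, and $e_i$ contains every item using that literal. No later head can use the same literal, so this happens at most $2qm$ times.
3. The head is $i$. Heads of this kind are pairwise consistent and so come from distinct constraints. There are at most $6qm$ of them.

The total is at most $9qm$. The gap is therefore at least $2^q/(18q)=\Omega(k/\log^3k)$. ∎
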